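# A First-Moment Criterion for Almost Sure Convergence of the Randomized Primal-Dual Coordinate Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhao proved that the randomized primal-dual coordinate (RPDC) method with $N$ blocks converges almost surely when its primal step is small and its dual step $\rho$ and penalty $\gamma$ satisfy $\rho<2\gamma/(2N-1)$. We determine what actually limits the dual step for smooth convex objectives. With the objective removed, RPDC is a product of random matrices. The deciding property of this product is neither mean-square stability nor almost sure stability, but stability of its *first moment*. For one constraint and small primal steps, this gives the sharp bound $\rho<8\gamma/(3(N-1))$. Just below the bound, RPDC converges almost surely although its mean-square error can grow exponentially. Just above it, there is a constraint for which RPDC converges linearly with the zero objective and diverges exponentially once a small multiple of $\|u\|^2$ is added.

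## 1. Introduction

We study the linearly constrained convex program
$$\text{(P):}\qquad \min_{u\in\mathbf R^n} G(u)\quad\text{s.t.}\quad Au=b,$$
where $G$ is convex and smooth. The variable $u=(u_1,\dots,u_N)$ and the matrix $A=(A_1,\dots,A_N)\in\mathbf R^{m\times n}$ are split into $N\ge2$ blocks. This is the smooth case ($J=0$, $\mathbf U=\mathbf R^n$) of the problem of Zhu and Zhao (2020). With the Euclidean core function, their method is as follows.

**RPDC.** Draw $i=i(k)$ uniformly and independently of the past, keep the other blocks fixed, and set
$$\begin{aligned}
q^k&=p^k+\gamma(Au^k-b),\\
u_i^{k+1}&=u_i^k-\epsilon\,[\nabla_iG(u^k)+A_i^\top q^k],\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b).
\end{aligned}$$

### 1.1 Motivation

Let $B_G$ be a Lipschitz constant of $\nabla G$. Zhu and Zhao's almost sure convergence theorem assumes
$$\epsilon(B_G+\gamma\|A\|^2)<1,\qquad \rho<2\gamma/(2N-1).\tag{1}$$
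Its conclusion concerns individual runs, but its proof bounds the mean-square error. The two notions can differ substantially for low-dimensional random recursions, and the applications in that paper have only one or two multipliers. We therefore ask: *for a given $A$, which dual steps make RPDC converge almost surely for every convex objective?*

The following heuristic, which the proofs do not use, suggests the answer. The multiplier behaves like an oscillator with random stiffness. A gradient of size $g$ along the feasible set excites it, and bursts of size $R$ occur at a rate of about $(g/R)^\kappa$. Here $\kappa$ is the order above which the oscillator's moments become unstable. Descent needs time $R/g$ to cover distance $R$, so it outruns the bursts when $\kappa>1$.

### 1.2 Related works

Gao, Xu and Zhang (2019) and Luke and Malitsky (2018) analyze closely related methods with $\rho=\gamma/N$. Almost sure convergence of the stochastic primal-dual hybrid gradient method was proved by Alacaoglu, Fercoq and Cevher (2019) and extended to general samplings by Gutiérrez, Delplancke and Ehrhardt (2022). These works allow nonsmooth terms, which we do not. Like every convergence proof for this family known to us, they rest on quadratic Lyapunov functions. Such functions cannot reach parameters at which the mean-square error diverges.

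Power laws in random linear recursions go back to Kesten (1973). They were studied for stochastic gradient methods by Gürbüzbalaban, Şimşekli and Zhu (2021) and Hodgkinson and Mahoney (2021). Baelde (2026) applies stochastic averaging to a randomly modulated primal-dual oscillator.

Several of our tools are adapted from other fields. Lemma 1 integrates Pasch–Hausdorff envelopes as in the $K$-method of interpolation (Bergh and Löfström, 1976). Lemma 3 follows the construction of extremal norms (Protasov, 2008). Lemma 4 is a discrete version of the classical small-noise expansion of moment exponents (Arnold, Doyle and Sri Namachchivaya, 1997). Theorem 3(ii) is akin to the singularity of Derrida and Hilhorst (1983), and its test function is suggested by the representation of stable processes of Molchanov and Ostrovskii (1969).

### 1.3 Main contributions and outline

1. We prove that first-moment stability of the objective-free recursion gives almost sure convergence, with a pathwise $O(1/t)$ rate, for every convex $G$ with $\epsilon B_G$ small.
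2. We prove a converse for nondegenerate $A$. Both results allow any number of constraints and any values of $\epsilon\gamma$ and $\epsilon\rho$.
3. For one constraint and small $\epsilon$, we compute the threshold exactly. Its worst case exceeds the dual bound in (1) by a factor greater than $8/3$.

Section 2 defines the moment exponent. Sections 3 and 4 treat sufficiency and necessity, Section 5 treats one constraint, and Section 6 concludes. The proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Notations and assumptions

The following assumption holds throughout, and $\epsilon,\gamma,\rho>0$.

**Assumption 1.** (H$_1$) $G$ is convex and $\nabla G$ is $B_G$-Lipschitz. (H$_2$) $A$ has full row rank. (H$_3$) (P) has a solution.

Starting points are deterministic, and $\mathbb E_k$ denotes expectation given $i(0),\dots,i(k-1)$. Let $P$ be the orthogonal projector onto $\ker A$, let $E_i$ be the projector onto block $i$, and put $S_i=A_iA_i^\top$. Let $F^*$ be the optimal value and $f$ the restriction of $G-F^*$ to the feasible set. We write $z^k$ for the projection of $u^k$ onto that set, and $g^k=\nabla f(z^k)=P\nabla G(z^k)$.

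### 2.2 Residual recursion and moment exponent

The residual of the augmented KKT system is $h^k=(v^k,r^k)$, where
$$v^k=\nabla G(u^k)+A^\top q^k,\qquad r^k=Au^k-b.$$
Since $q^{k+1}-q^k=\rho r^k+(\gamma+\rho)(r^{k+1}-r^k)$, we have
$$h^{k+1}=\mathcal M_{i(k)}h^k+\big(\nabla G(u^{k+1})-\nabla G(u^k),\,0\big),\tag{2}$$
where
$$\mathcal M_i(v,r)=\big(v+A^\top[\rho r-\epsilon(\gamma+\rho)A_iv_i],\ r-\epsilon A_iv_i\big).$$
The subspace $\mathcal V_0=\{(A^\top y/\epsilon,r):y,r\in\mathbf R^m\}$ is invariant. In the coordinates $(y,r)$, the map $\mathcal M_i$ acts on it by
$$M_i=\begin{pmatrix}I-\epsilon(\gamma+\rho)S_i&\epsilon\rho I\\-S_i&I\end{pmatrix}.$$
These matrices describe RPDC for $G=0$.

**Definition 1 (Moment exponent).** With $\Pi_k=M_{i(k-1)}\cdots M_{i(0)}$ and $\alpha>0$, set
$$\lambda(\alpha)=\lim_{k}\tfrac1k\log\mathbb E\|\Pi_k\|^\alpha=\inf_{k\ge1}\tfrac1k\log\mathbb E\|\Pi_k\|^\alpha .$$

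The limit and the infimum agree by submultiplicativity. The function $\lambda$ depends only on the partitioned matrix $A$ and on $\epsilon\gamma$ and $\epsilon\rho$.

If $\lambda(1)<0$, then $\lambda(\alpha)<0$ for some $\alpha\in(1,2)$, because $\lambda$ is an infimum of continuous functions. If $\lambda(1)>0$, then $\lambda(\alpha)>0$ for some $\alpha\in(0,1)$, because $\|\Pi_k\|\le C^k$ gives $\lambda(1)\le\lambda(\alpha)+(1-\alpha)\log C$.

## 3. Convergence of RPDC under first-moment stability

When only moments of order slightly above one are stable, squared distances and function values cannot serve as Lyapunov functions. The next lemma provides a substitute whose constants depend on neither the dimension nor an error bound.

**Lemma 1 (Descent function of order $\alpha$).** Let $f$ be convex on a Euclidean affine space, with $\ell$-Lipschitz gradient and attained minimum $0$. For $1<\alpha<2$, the function
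$$\Phi(z)=\int_0^\infty \min_{z'}\{f(z')+s\|z-z'\|\}\,s^{\alpha-3}\,ds$$
is finite and nonnegative. Let $g=\nabla f(z)$, and let $\Delta$ be a bounded random vector with $\mathbb E\Delta=-\eta g+e$, where $\eta\ge0$. Then, with $c_\alpha=1/((\alpha-1)(2-\alpha))$,
$$\mathbb E\Phi(z+\Delta)\le\Phi(z)-2\eta\|g\|^\alpha+c_\alpha\|g\|^{\alpha-1}\|e\|+2c_\alpha\ell^{\alpha-1}\mathbb E\|\Delta\|^\alpha .$$

**Lemma 2 (Summable residuals).** Suppose that $\sum_k\|h^k\|^2<\infty$ almost surely. Then, almost surely, $(u^k,p^k)$ converges to a saddle point, and $\bar u_t=\frac1{t+1}\sum_{k=0}^tu^{k+1}$ satisfies
$$|G(\bar u_t)-F^*|+\|A\bar u_t-b\|=O(1/t)$$
with a random constant.

**Theorem 1 (Almost sure convergence).** Suppose that $\lambda(1)<0$, and choose $\alpha\in(1,2)$ with $\lambda(\alpha)<0$. There is $\delta>0$, depending only on $A$, $\epsilon\gamma$, $\epsilon\rho$ and $\alpha$, with the following property. For every $G$ with $\epsilon B_G\le\delta$ and every starting point,
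$$\mathbb E\sum_k\|h^k\|^\alpha<\infty,$$
and the conclusions of Lemma 2 hold.

The requirement $\epsilon B_G\le\delta$ is a step-size condition. Any objective meets it if $\epsilon$ is decreased with $\epsilon\gamma$ and $\epsilon\rho$ held fixed.

## 4. Divergence of RPDC under first-moment instability

The converse needs the constraints to couple the blocks in a nondegenerate way.

**Assumption 2.**

(i) The $S_i$ have no common invariant subspace other than $\{0\}$ and $\mathbf R^m$.

(ii) If $S_1y=\dots=S_Ny$, then $y=0$.

(iii) $\sum_i\operatorname{rank}A_i>m$.

For $m=1$, this says that the norms $\|A_i\|$ are not all equal and that at least two are nonzero.

Let $\mathcal V=\{(v,r):v_i\in\operatorname{range}A_i^\top\text{ for all }i\}$. This space contains $\mathcal V_0$ and is invariant under every $\mathcal M_i$.

**Lemma 3 (Uniform expansion).** Suppose that Assumption 2 holds, $0<\alpha<1$ and $\lambda(\alpha)>0$. Then there are $\vartheta>1$, $c>0$ and an even subadditive function $Y$ on $\mathcal V$ such that
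$$c\|h\|^\alpha\le Y(h)\le\|h\|^\alpha,\qquad \tfrac1N\sum_iY(\mathcal M_ih)=\vartheta\,Y(h).$$

**Theorem 2 (Almost sure divergence).** Suppose that Assumption 2 holds and $\lambda(1)>0$. Append to block 1 a scalar variable that does not enter the constraints. For every $B_G>0$, there are an objective satisfying Assumption 1 with $b=0$ and a starting point such that the iterates of RPDC are almost surely unbounded.

Appending the variable changes neither the $S_i$ nor $\lambda$. Theorems 1 and 2 therefore identify the sign of $\lambda(1)$ as the criterion, apart from the critical case $\lambda(1)=0$.

## 5. The exact threshold for one constraint

Let $m=1$, and define the block imbalance
$$\sigma^2=\frac{N\sum_i\|A_i\|^4}{\|A\|^4}-1\in[0,N-1].$$

**Lemma 4 (Small-step expansion).** For fixed $A,\gamma,\rho$ and $\alpha>0$, as $\epsilon\to0$,
$$\lambda(\alpha)=\frac{\epsilon\alpha\|A\|^2}{16N}\big[(\alpha+2)\sigma^2\rho-8\gamma\big]+O(\epsilon^{3/2}).$$
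The same expansion holds for the upper and lower growth rates of $\mathbb E\|\Pi_kX\|^\alpha$, for each $X\ne0$.

The next theorem strengthens both general results. Part (i) keeps $\gamma$, $\rho$ and $B_G$ fixed. Part (ii) needs no extra variable and uses a strongly convex quadratic.

**Theorem 3 (Threshold $8/3$).** Let $m=1$, and fix $\gamma$ and $\rho$.

(i) Suppose that $\sigma^2\rho<\frac83\gamma$. There is $\epsilon_0=\epsilon_0(A,\gamma,\rho,B_G)>0$ such that, for $\epsilon<\epsilon_0$, the conclusions of Lemma 2 hold for every $G$ satisfying Assumption 1 and every starting point.

(ii) Suppose that $\sigma^2\rho>\frac83\gamma$ and that at least two $A_i$ are nonzero. For every sufficiently small $\epsilon$ there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, RPDC applied to
$$\min\ \tfrac\mu2\|u\|^2\quad\text{s.t.}\quad Au=0$$
satisfies $\liminf_k\frac1k\log\|(u^k,p^k)\|>0$ almost surely, from every starting point with $p^0\neq0$.

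**Corollary 1 (Sharp dual step bound).** Let $m=1$.

(i) If $\rho<8\gamma/(3(N-1))$, then Theorem 3(i) applies to every $A$. For every larger ratio $\rho/\gamma>8/(3(N-1))$, Theorem 3(ii) applies to some $A$.

(ii) Let $G=0$ and $2\gamma<\sigma^2\rho<4\gamma$, and let $\epsilon$ be small. From every starting point that is not a saddle point, RPDC converges linearly almost surely, while its expected squared distance to the saddle points grows exponentially.

For small $\epsilon$ and at least two nonzero blocks $A_i$, the behavior on the two sides of the threshold is as follows.

| $\sigma^2\rho/\gamma$ | $G=0$, mean square | $G=0$, almost surely | All smooth convex $G$, almost surely |
|---|---|---|---|
| $(2,\,8/3)$ | diverges | converges | converges |
| $(8/3,\,4)$ | diverges | converges | fails for $\frac\mu2\lVert u\rVert^2$ |

The KKT mapping in Theorem 3(ii) is linear and invertible. Hence global strong metric subregularity, Zhu and Zhao's hypothesis for linear convergence, does not raise the threshold.

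Balanced blocks do raise it. A constraint with entries $\pm1$ and blocks of equal size has $\sigma=0$, so Theorem 3(i) permits every ratio $\rho/\gamma$.

## 6. Conclusions

For smooth convex objectives, almost sure convergence of RPDC is governed by the first moment of a random matrix product. With one constraint and small primal steps, the sharp worst-case dual bound is $8\gamma/(3(N-1))$.

The divergence results also limit any theorem for the full composite problem. The convergence results do not cover bounds or nonsmooth terms, which occur in Zhu and Zhao's support vector machine and portfolio examples. We leave open that extension and the critical case $\lambda(1)=0$. We have not optimized $\delta$ or $\epsilon_0$.

## Supplementary material

Replacing $(G,p,\gamma,\rho)$ by $\epsilon(G,p,\gamma,\rho)$ leaves the primal iterates unchanged and makes the primal step equal to $1$. We use this scaling below and write $\ell=\epsilon B_G$. Thus
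$$z^{k+1}=z^k-PE_{i(k)}v^k,\qquad \mathbb E_k[z^{k+1}-z^k]=-\tfrac1NP\nabla G(u^k).\tag{3}$$
Positive constants $c,C$ may change from line to line. Each iterate takes finitely many values, so all expectations at finite times exist.

We use the theorem of Robbins and Siegmund (1971) in the following form. Let nonnegative adapted sequences satisfy $\mathbb E_kV_{k+1}\le V_k-a_k+e_k$, with $\sum e_k<\infty$ almost surely. Then $V_k$ converges and $\sum a_k<\infty$ almost surely.

### A. Proof of Lemma 1

Let $f_s(z)$ be the minimum inside the integral. The function $f_s$ is $s$-Lipschitz, and
$$0\le f_s(z)\le\min\{f(z),\,s\operatorname{dist}(z,\arg\min f)\}.$$
Hence $\Phi$ is finite for $1<\alpha<2$.

Let $z'$ attain the minimum, and put $g_s=\nabla f(z')$. If $\|g\|\le s$, we take $z'=z$. Otherwise $z'\ne z$, and optimality gives $g_s=s(z-z')/\|z-z'\|$. Monotonicity of $\nabla f$ then gives $\langle g-g_s,g_s\rangle\ge0$. In both cases,
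$$\|g_s\|=\min\{\|g\|,s\},\qquad\langle g_s,g\rangle\ge\min\{\|g\|,s\}^2.$$
Use $z'+\Delta$ as a competitor at $z+\Delta$, and separately use the Lipschitz bound. This yields
$$f_s(z+\Delta)\le f_s(z)+\langle g_s,\Delta\rangle+2\|\Delta\|\min\{\ell\|\Delta\|,s\}.$$
Take expectations, insert the bounds on $g_s$, and integrate in $s$. The claim follows from
$$\int_0^\infty\min\{a,s\}s^{\alpha-3}ds=c_\alpha a^{\alpha-1},\qquad
\int_0^\infty\min\{a,s\}^2s^{\alpha-3}ds=\frac{2a^\alpha}{\alpha(2-\alpha)}\ge2a^\alpha.\qquad\square$$

### B. Proof of Lemma 2

Let $z^*$ solve (P). Convexity and smoothness give
$$\langle\nabla G(u^k),z^k-z^*\rangle\ge f(z^k)-\tfrac\ell2\|z^k-u^k\|^2.$$
Since $\|z^k-u^k\|\le C\|r^k\|$, equation (3) implies
$$\mathbb E_k\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\tfrac2Nf(z^k)+C\|h^k\|^2.$$
By Robbins–Siegmund, almost surely $\sum f(z^k)<\infty$ and $\|z^k-z^*\|$ converges for all $z^*$ in a countable dense set of solutions. The latter then holds for all solutions. The sequence $z^k$ is bounded and its cluster points are solutions, so it converges.

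Since $r^k\to0$, the sequence $u^k$ has the same limit. Since $A^\top q^k=v^k-\nabla G(u^k)$ and $v^k\to0$, the multipliers converge too, and the limit is a saddle point.

Finally, $A\bar u_t-b=(p^{t+1}-p^0)/(\rho(t+1))=O(1/t)$. The projection $\bar z_t$ of $\bar u_t$ onto the feasible set satisfies $f(\bar z_t)=O(1/t)$ by convexity. Local Lipschitz continuity of $G$ gives $G(\bar u_t)-G(\bar z_t)=O(1/t)$. $\square$

### C. Proof of Theorem 1

Assume $\ell\le1$. The constants below do not depend on $G$.

Choose $T$ with $\mathbb E\|\Pi_T\|^\alpha\le\frac12$, and set $W(X)=\sum_{j=0}^{T-1}\mathbb E\|\Pi_jX\|^\alpha$. Then
$$\mathbb EW(M_iX)\le W(X)-\tfrac12\|X\|^\alpha,\qquad
W(X+d)\le W(X)+C(\|X\|^{\alpha-1}\|d\|+\|d\|^\alpha).$$

Write $v^k=A^\top y^k+Pv^k$ and $X^k=(y^k,r^k)$. Since $Pv^k=P\nabla G(u^k)$, we have $\|Pv^k-g^k\|\le C\ell\|r^k\|$. In particular, $\|h^k\|\le C(\|X^k\|+\|g^k\|)$. By (2),
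$$X^{k+1}=M_{i(k)}X^k+d^k,\qquad\|d^k\|\le C(\|g^k\|+\ell\|X^k\|).$$
Young's inequality therefore gives
$$\mathbb E_kW(X^{k+1})\le W(X^k)-\tfrac14\|X^k\|^\alpha+C_1(\|g^k\|^\alpha+\ell^\alpha\|X^k\|^\alpha).$$
Lemma 1, applied to (3) with $\eta=1/N$ and $\|e\|\le C\ell\|X^k\|$, gives
$$\mathbb E_k\Phi(z^{k+1})\le\Phi(z^k)-\tfrac2N\|g^k\|^\alpha+C\ell^{\alpha-1}(\|g^k\|^\alpha+\|X^k\|^\alpha).$$

Put $V_k=W(X^k)+NC_1\Phi(z^k)$. Because $\alpha>1$, for small $\ell$ we obtain
$$\mathbb E_kV_{k+1}\le V_k-c(\|X^k\|^\alpha+\|g^k\|^\alpha).$$
Summing shows that $\mathbb E\sum\|h^k\|^\alpha<\infty$. Since $\alpha<2$, it follows that $\sum\|h^k\|^2<\infty$ almost surely, and Lemma 2 applies. $\square$

### D. Proof of Lemma 3

*Step 1: The $M_i$ are jointly irreducible.* Let $E\ne\{0\}$ be a common invariant subspace, and put $\kappa=\gamma+\rho$. Define
$$L_1=\{y:(y,r)\in E\text{ for some }r\},\qquad L_0=\{y:(\kappa y,y)\in E\}\subset L_1.$$
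We have $L_1\neq\{0\}$, because $M_i(0,r)=(\rho r,r)$.

For $D=S_i-S_j$, the identity $(M_j-M_i)(y,r)=(\kappa Dy,Dy)$ shows that $DL_1\subset L_0$. If $y\in L_1\cap L_0^\perp$, then $\|Dy\|^2=\langle y,D^2y\rangle=0$ for every such $D$. Assumption 2(ii) gives $y=0$, so $L_0=L_1$.

For $y\in L_0$,
$$M_i(\kappa y,y)=(\kappa y,y)-\kappa(\kappa S_iy,S_iy)+(\rho y,0).$$
The first component shows that $S_iy\in L_0$. Thus $L_0=\mathbf R^m$ by Assumption 2(i). The same identity now gives $(y,0)\in E$ for all $y$, and so $E=\mathbf R^{2m}$.

*Step 2: Construction of $Y$.* Let $\mathcal P_k=\mathcal M_{i(k-1)}\cdots\mathcal M_{i(0)}$, acting on $\mathcal V$, and set
$$\vartheta=\lim_k(\mathbb E\|\mathcal P_k\|^\alpha)^{1/k}\ge e^{\lambda(\alpha)}>1.$$
For $s>\vartheta$, put $Y_s(h)=\sum_{k\ge0}s^{-k}\mathbb E\|\mathcal P_kh\|^\alpha$. This function is even, $\alpha$-homogeneous and subadditive, and
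$$\mathbb EY_s(\mathcal M_ih)=s\,(Y_s(h)-\|h\|^\alpha).$$

Submultiplicativity gives $\mathbb E\|\mathcal P_k\|^\alpha\ge\vartheta^k$. Also $\|\mathcal P_k\|^\alpha\le\sum_j\|\mathcal P_ke_j\|^\alpha$ for an orthonormal basis $(e_j)$. Hence $m_s=\max_{\|h\|=1}Y_s(h)$ tends to infinity as $s\downarrow\vartheta$.

By subadditivity, the functions $Y_s/m_s$ are uniformly $\alpha$-Hölder. The Arzelà–Ascoli theorem gives a locally uniform subsequential limit $Y$. It has maximum $1$ on the unit sphere and satisfies $\mathbb EY(\mathcal M_ih)=\vartheta Y(h)$.

*Step 3: Positivity.* The zero set $\mathcal Z$ of $Y$ is a common invariant subspace. Note that $\mathcal M_ih-h\in\mathcal V_0$ for every $h$. If $\mathcal V_0\subset\mathcal Z$, then $Y(\mathcal M_ih)=Y(h)$, which contradicts $\vartheta>1$. By Step 1, therefore, $\mathcal Z\cap\mathcal V_0=\{0\}$.

Consequently every $(v,r)\in\mathcal Z$ is fixed by all $\mathcal M_i$. This forces $A_iv_i=0$ for all $i$, so $v=0$ and then $r=0$. Compactness of the unit sphere gives the lower bound. $\square$

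### E. Proof of Theorem 2

*Step 1: The objective.* Choose $\alpha\in(0,1)$ with $\lambda(\alpha)>0$, and an integer $d\ge1/(1-\alpha)$. By Assumption 2(iii), there is a unit vector $e\in\ker A$ with $e_i\in\operatorname{range}A_i^\top$ for all $i$.

Call the extra variable $t$. Let $\phi(t)=|t|^d/d$ on $[-1,1]$, continued by its tangent lines. Define
$$G(u,t)=\mu\,\psi(\langle e,u\rangle,\phi(t)),\qquad\psi(s,\tau)=\tfrac12(s+R)^2,\qquad R=\sqrt{s^2+\tau^2}.$$
Differentiation gives $\psi_s=(s+R)^2/R$, $\psi_\tau=(s+R)\tau/R$ and $\psi_{s\tau}=\tau^3/R^3$. For $\tau>0$, the identity $\tau^2=(R+s)(R-s)$ yields
$$0\le\psi_\tau\le2\tau,\qquad\tau\psi_\tau\le2R\psi_s,\qquad\tau\psi_{s\tau}=\tau^4/R^3\le4\psi_s.\tag{4}$$

The function $\psi$ is convex and nondecreasing in $\tau\ge0$, so $G$ is convex. Its minimum value $0$ is attained at the origin, which is feasible.

The gradient of $\psi$ is Lipschitz, being $1$-homogeneous and smooth away from the origin. Both $\phi'$ and $\psi_\tau\phi''$ are bounded. Hence $\nabla G$ has Lipschitz constant $O(\mu)$, which meets the prescribed bound for small $\mu$.

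Start from $u^0=0$, $p^0=0$, $t^0=1$. Write $s^k=\langle e,u^k\rangle$, $\tau^k=\phi(t^k)$ and $\psi_s^k=\psi_s(s^k,\tau^k)$, and similarly for $\psi_\tau^k$. For $\mu\le\frac14$, (4) gives inductively
$$0<t^k/2\le t^{k+1}\le t^k\le1,\qquad0\le\tau^k-\tau^{k+1}\le2\mu\tau^k.\tag{5}$$

*Step 2: Bounded runs have $\alpha$-summable residuals.* Omit the $t$-component from the residual. Then $v^k=\mu\psi_s^ke+A^\top q^k$, so $h^k\in\mathcal V$ and $\|v^k\|\ge\mu\psi_s^k$. Equation (2) holds with perturbation $(\mu(\psi_s^{k+1}-\psi_s^k)e,0)$.

The derivative $\psi_{s\tau}$ is nondecreasing in $\tau\ge 0$. By (4) and (5), changing $\tau^k$ to $\tau^{k+1}$ therefore changes $\psi_s$ by at most $8\mu\psi_s^k$. Changing $s^k$ to $s^{k+1}$ changes it by at most $C\|v^k\|$. The perturbation thus has norm at most $C\mu\|h^k\|$.

For small $\mu$, Lemma 3 shows that $Y_k=Y(h^k)$ satisfies
$$\mathbb E_kY_{k+1}\ge(1+c)Y_k,\qquad Y_{k+1}\le CY_k.$$
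For an integer $K\ge Y_0$, let $\nu$ be the first time that $Y_k>K$. Then, for every $j$,
$$c\,\mathbb E\sum_{k<\nu\wedge j}Y_k\le\mathbb EY_{\nu\wedge j}\le CK.$$
Thus $\sum Y_k<\infty$ almost surely on the event that the iterates are bounded. In particular, $\sum(\psi_s^k)^\alpha<\infty$ almost surely on that event.

*Step 3: No bounded run has this property.* On a bounded run, (4) gives $\tau\psi_\tau\le C\min\{\psi_s,\tau^2\}\le C\psi_s^\alpha\tau^{2(1-\alpha)}$. Since $d(1-\alpha)\ge1$,
$$\frac{t^k-t^{k+1}}{t^k}\le\frac{\mu d\,\tau^k\psi_\tau^k}{(t^k)^2}\le C(\psi_s^k)^\alpha .$$
If the right side is summable, then $t^k$ has a positive limit by (5). The last inequality in (4) then bounds $\psi_s^k$ away from zero, which contradicts summability. Bounded runs therefore have probability zero. $\square$

### F. Proof of Lemma 4

Rescale the constraint so that $A=a^\top$ with $\|a\|=1$. In terms of the original parameters, put
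$$\omega^2=\epsilon\rho\|A\|^2/N,\qquad\Gamma=\gamma/\rho.$$
The random variable $\xi=N\|a_i\|^2-1$ has mean $0$ and variance $\sigma^2$. From now on we use the coordinates $X=(x,y)$ with $x=N\omega r$. In them, $M_i$ becomes
$$x^+=x-\omega(1+\xi)y,\qquad y^+=y+\omega x-(1+\Gamma)\omega^2(1+\xi)y.\tag{6}$$

Let $(R,\theta)$ be the polar coordinates of $X$. Then
$$(R^+)^2-R^2=-2\omega\xi xy+\omega^2\big[x^2+(1+\xi)(\xi-1-2\Gamma)y^2\big]+O(\omega^3R^2).\tag{7}$$
Hence $\mathbb E(R^+)^\alpha=R^\alpha(1+\omega^2Q(\theta)+O(\omega^3))$, where
$$Q=\tfrac\alpha2\big[\cos^2\theta+(\sigma^2-1-2\Gamma)\sin^2\theta+(\alpha-2)\sigma^2\sin^2\theta\cos^2\theta\big].$$
The angular mean of $Q$ is $\bar Q=\frac\alpha2\big[\frac{(\alpha+2)\sigma^2}8-\Gamma\big]$.

Choose a trigonometric polynomial $\chi$ with $\chi'=\bar Q-Q$, and set $W(X)=R^\alpha(1+\omega\chi(\theta))$. The mean displacement in (6) is $\omega(-y,x)+O(\omega^2R)$. Taylor's formula therefore gives
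$$\mathbb EW(M_iX)=\big(1+\omega^2\bar Q+O(\omega^3)\big)W(X),\tag{8}$$
uniformly in $X\neq0$. For small $\omega$, the function $W$ is comparable to $R^\alpha$. Iterating (8) proves the claim for each $X$, and summing over a basis proves it for $\lambda$. $\square$

### G. Proof of Theorem 3(i)

Keep the notation of Section F. Choose $\alpha\in(1,2)$ with $\bar Q<0$. Since $\gamma$, $\rho$ and $B_G$ are fixed, we have $\ell\le C\omega^2$. The constants below do not depend on $\omega$, on $G$ or on the state.

We analyze windows of $T=\lceil1/\omega\rceil$ steps. Index one window by $j=0,\dots,T$, and condition on its initial state. Put
$$g=g^0,\qquad x_j=N\omega r^j,\qquad y_j=q^j+\langle a,\nabla G(z^0)\rangle,\qquad X_j=(x_j,y_j),$$
$$R_j=\|X_j\|,\qquad D=R_0+\|g\|,\qquad e_j=\nabla G(u^j)-\nabla G(z^0).$$
Then $v^j=ay_j+g+e_j$, and
$$X_{j+1}=M_{i(j)}X_j+d_j\,(1,(1+\Gamma)\omega),\qquad d_j=-N\omega\langle E_{i(j)}a,\,g+e_j\rangle .$$

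*Step 1: Bounds within a window.* Let $\Theta_j=R_j+\|g\|+\omega\|z^j-z^0\|$. Since $u^j=z^j+r^ja$, we have $\|e_j\|\le C\omega\Theta_j$. It follows that $\Theta_{j+1}\le(1+C\omega)\Theta_j$. On every path, therefore,
$$\Theta_j+\|v^j\|\le CD,\qquad\|e_j\|\le C\omega D,\qquad|d_j|\le C\omega(\|g\|+\omega D).\tag{9}$$
By (3), the increments of $z^j$ have conditional mean $-(g+Pe_j)/N$. Orthogonality of martingale increments gives
$$\mathbb E[z^T-z^0]=-\tfrac TNg+O(D),\qquad(\mathbb E\|z^j-z^0\|^2)^{1/2}\le C\omega^{-1}(\|g\|+\sqrt\omega R_0).\tag{10}$$

Also $\mathbb E_jd_j=-\omega\langle a,e_j\rangle$, because $g\perp a$. Convexity gives $x_j\langle a,\nabla G(u^j)-\nabla G(z^j)\rangle\ge0$, and hence
$$x_j\,\mathbb E_jd_j\le C\omega^3D\,\|z^j-z^0\|.\tag{11}$$

*Step 2: The change in $\Phi$.* Lemma 1 and (10) bound $\mathbb E\Phi(z^T)-\Phi(z^0)$ by
$$-\tfrac2{N\omega}\|g\|^\alpha+CD^\alpha+C\omega^{\alpha-2}\big(\|g\|^\alpha+\omega^{\alpha/2}R_0^\alpha\big).$$
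Since $\alpha>1$, for small $\omega$ this gives
$$\omega^{3/2}\big[\mathbb E\Phi(z^T)-\Phi(z^0)\big]\le-\tfrac1N\omega^{1/2}\|g\|^\alpha+o(\omega)R_0^\alpha.\tag{12}$$

*Step 3: The change in $W$.* Let $\hat X$ be the initial vector of the next window. It differs from $X_T$ by at most $\ell\|z^T-z^0\|$. By (9) and (10),
$$\mathbb E|W(\hat X)-W(X_T)|\le C\omega D^{\alpha-1}(\|g\|+\sqrt\omega R_0).\tag{13}$$
We claim that
$$\mathbb EW(\hat X)-W(X_0)\le-c\,\omega R_0^\alpha+C\omega^{\alpha/2}\|g\|^\alpha.\tag{14}$$

Suppose first that $\|g\|\le\eta R_0$, where $\eta$ is a small constant. Then
$$R_{j+1}\ge(1-C\omega)R_j-C\omega(\eta+\omega)R_0,$$
so $cR_0\le R_j\le CR_0$ throughout the window, with constants independent of small $\eta$. In this region $\nabla^2W=O(R_0^{\alpha-2})$, and
$$\nabla W(M_iX_j)=\alpha R_j^{\alpha-2}X_j+O(\omega R_0^{\alpha-1}).$$
Taylor's formula and (8)–(11) give
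$$\mathbb EW(X_{j+1})-\mathbb EW(X_j)\le\omega^2R_0^\alpha\big[-c+C(\eta+\sqrt\omega)\big].$$
Sum over the window and add (13). Fixing $\eta$ small proves (14) in this case.

Suppose instead that $\|g\|>\eta R_0$, so that $D\le C\|g\|$. By (7), (9) and $|\mathbb E_jd_j|\le C\omega^2D$, we have $\mathbb E_jR_{j+1}^2\le R_j^2+C\omega^2D^2$. Jensen's inequality gives
$$\mathbb ER_T^\alpha\le(R_0^2+C\omega D^2)^{\alpha/2}\le R_0^\alpha+C\omega^{\alpha/2}D^\alpha.$$
The differences $W(X_j)-R_j^\alpha$, the error (13) and the term $\omega R_0^\alpha$ are all $O(\omega\|g\|^\alpha)$. This proves (14) again.

*Step 4: Conclusion.* Add (12) and (14), noting that $\omega^{\alpha/2}=o(\omega^{1/2})$. For small $\omega$, the nonnegative quantity $W+\omega^{3/2}\Phi$ decreases in conditional expectation over each window by at least $c\omega D^\alpha$. The sum of $D^\alpha$ over all windows is therefore finite almost surely. By (9), $\sum_k\|h^k\|^2<\infty$ almost surely, and Lemma 2 applies. $\square$

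### H. Proof of Theorem 3(ii)

The components of $u_i$ in $\ker A_i$ affect no other variable, so we discard them. The residual then lies in $\mathcal V$.

Since two blocks of $a$ are nonzero, the vectors $PE_ia$ are not all zero. Choose $c_*>0$ so that $\beta=c_*PE_ia$ satisfies $\mathbb E\|\beta\|^2=\sigma^2/4$. Note that $\mathbb E\beta=0$. Use the linear coordinates
$$Z=(\zeta,x,y)=(c_*\omega Pu,\ N\omega r,\ q),$$
and put $R^2=x^2+y^2$ and $V=\|Z\|^2$. We have $Z^0\neq0$ because $p^0\ne0$.

*Step 1: Outward drift when $\mu=0$.* In this case a step consists of (6) and $\zeta^+=\zeta-\omega\beta y$. By (7),
$$\mathbb E\log V^+-\log V=\omega^2\mathcal Q+O(\omega^3R^2/V),$$
where
$$\mathcal Q=\frac{x^2+(\frac54\sigma^2-1-2\Gamma)y^2}V-\frac{2y^2\,\mathbb E(\xi x+\langle\beta,\zeta\rangle)^2}{V^2}.$$
Under rotations of $(x,y)$, the monomials $y^2$, $xy^2$ and $x^2y^2$ have means $R^2/2$, $0$ and $R^4/8$. Also $\mathbb E\langle\beta,\zeta\rangle^2\le\sigma^2\|\zeta\|^2/4$. The rotational mean of $\mathcal Q$ therefore satisfies
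$$\bar{\mathcal Q}\ge\frac{R^2}V\Big(\frac58\sigma^2-\Gamma\Big)-\frac{\sigma^2R^2(R^2+\|\zeta\|^2)}{4V^2}=\Big(\frac38\sigma^2-\Gamma\Big)\frac{R^2}V .$$
The last coefficient is positive by hypothesis.

Let $O_\theta$ rotate $(x,y)$ by the angle $\theta$, and define
$$\chi(Z)=\frac1{2\pi}\int_0^{2\pi}\theta\,(\bar{\mathcal Q}-\mathcal Q)(O_\theta Z)\,d\theta.$$
Integration by parts gives $(x\partial_y-y\partial_x)\chi=\bar{\mathcal Q}-\mathcal Q$. Like $V^2\mathcal Q$, the function $V^2\chi$ is a quartic form whose monomials have degree at least two in $(x,y)$. Thus $\partial_y\chi=O(R/V)$ and $\nabla^2\chi=O(1/V)$. Since $\|Z^+-Z\|\le C\omega R$, Taylor's formula gives
$$\mathbb E\chi(Z^+)-\chi(Z)=\omega(\bar{\mathcal Q}-\mathcal Q)+O(\omega^2R^2/V).$$
For small $\omega$, the function $\mathcal E=\log V+\omega\chi$ therefore has drift at least $c_0R^2/V$, with $c_0>0$.

Fix $\omega$ this small, and also small enough that $\|Z^+-Z\|\le\|Z\|/2$ and, by Lemma 4, $\lambda(1)>0$. From now on constants may depend on $\omega$ but not on $\mu$. Adding the objective changes a step by $O(\mu\|Z\|)$. For small $\mu$, the state remains nonzero, the increments of $\mathcal E$ are bounded, and
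$$\mathbb E\mathcal E(Z^+)-\mathcal E(Z)\ge c_0R^2/V-C\mu.\tag{15}$$

*Step 2: The objective keeps the oscillator excited.* Assumption 2 holds. Choose $\alpha\in(0,1)$ with $\lambda(\alpha)>0$, and take $Y$ from Lemma 3.

The residual $h=(\mu u+aq,r)$ satisfies $c\mu\|Z\|\le\|h\|\le C\|Z\|$. Hence $\mathcal Y=Y(h)/\|Z\|^\alpha$ satisfies
$$c\mu^\alpha\le\mathcal Y\le C.$$
By (2), $\mathbb EY(h^+)\ge(\vartheta-C\mu^\alpha)Y(h)$. We also have $\|Z^+\|\le(1+C\mu)\|Z\|+CR$.

Consequently there are $\eta,c_1>0$, independent of small $\mu$, such that $\mathbb E\mathcal Y^+\ge(1+c_1)\mathcal Y$ whenever $R^2/V\le\eta$. When $R^2/V>\eta$, we use only that $\mathcal Y$ is nonnegative and bounded. In both cases,
$$\mathbb E\mathcal Y^+-\mathcal Y\ge c\mu^\alpha-C_1R^2/V.\tag{16}$$

*Step 3: Conclusion.* By (15) and (16), the process $\mathcal E+(c_0/C_1)\mathcal Y$ has conditional drift at least $c\mu^\alpha-C\mu$. This is positive for small $\mu$, because $\alpha<1$. The increments are bounded, so the strong law for martingales shows that the process grows at least linearly, almost surely. It differs from $\log V$ by a bounded amount, which proves the claim. $\square$

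### I. Proof of Corollary 1

(i) We always have $\sigma^2\le N-1$. With exactly two nonzero blocks, $\sigma^2\to N-1$ as the ratio of their norms tends to zero. Apply Theorem 3.

(ii) Lemma 4 gives $\lambda(\alpha)<0$ for a small $\alpha>0$. By Markov's inequality and the Borel–Cantelli lemma, $(q^k,r^k)$ tends to zero geometrically, almost surely. The primal increments do too, which proves linear convergence.

With $\alpha=2$, Lemma 4 gives exponential growth of $\mathbb E\|(q^k,r^k)\|^2$. For $G=0$, the norm of $(q,r)$ is comparable to the distance to the set of saddle points. $\square$
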